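# Energy-Based Adaptive CUR Matrix Decomposition in the Fewest Rounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Energy-based CUR algorithms choose columns and rows in a few stages, guided by the squared norms of their residuals. Known relative-error guarantees for such algorithms either depend on the singular values or use at least as many stages as the target rank $k$. We determine what is possible without either restriction. For a matrix with $n$ columns and any fixed number $t<k$ of rounds, $\Theta(k^{1-1/t}n^{1/t}+k/\epsilon)$ columns are necessary and sufficient for relative error $1+\epsilon$ from residual energies alone. The dependence on $n$ disappears at exactly $k$ rounds. We also determine, up to absolute constants, how many inner products between columns are needed to find $c$ good columns: $n^2k/c$ in one round, $nk+(n^2k^2/c)^{2/3}$ in two rounds, and $nk$ in three or more. In particular, three rounds and $O(nk)$ inner products yield the optimal $O(k/\epsilon)$ columns. Selecting rows independently in the same way gives a relative-error CUR decomposition with $O(k/\epsilon)$ columns and rows.

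**INDEX TERMS** CUR decomposition, energy sampling, adaptive sampling, round complexity, Nyström approximation.

## I. INTRODUCTION

A CUR decomposition approximates a data matrix $A$ using some of its own columns $C$ and rows $R$. Its error is compared with that of the best rank-$k$ approximation $A_k$. The cheapest guide for choosing a column is its energy, that is, its squared norm. Sampling by energy gives an additive error [2]. Sampling by leverage scores gives a relative error [3], and $O(k/\epsilon)$ columns and rows suffice [4], but these methods first compute a dominant singular subspace.

Adaptive sampling lies between the two. It projects out the chosen columns and samples again by residual energy [5]. Every round requires another visit to the data, so few rounds are desirable. The known bounds for few rounds, however, deteriorate as $\|A\|_F/\|A-A_k\|_F$ grows [5], [9]. The bounds that are free of the spectrum use at least $k$ rounds [6]–[8].

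Xu, Zhao and Zhang [1] proposed a CUR algorithm with a fixed number of stages, all based on energies. They asked whether energies can deliver relative error, and how the cost of the sampling probabilities can be balanced against accuracy. Their column count is proportional to the condition measure $\tau^2=\|A_k\|_F^2\|A_k^+\|_F^2$, which is unbounded. Unless $k=\operatorname{rank}(A)$, their column selection theorem also uses the energies of $A_k$ rather than those of $A$.

This suggests two questions. (1) What can a few rounds of residual energies guarantee for an arbitrary matrix? (2) How much information about the matrix must be computed in those rounds?

We answer the first question up to constant factors for every fixed number of rounds below $k$, and the second for every number of rounds. The main algorithmic step is to use energies to decide which columns remain candidates, and then to sample uniformly among the candidates. Sampling in proportion to energy is postponed to the end.

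Section II fixes the notation and the access models. Section III reviews earlier work. Section IV states the algorithms and theorems, and Section V compares them with known bounds. The main proofs are in the Appendix.

## II. NOTATION

Let $A\in\mathbb R^{m\times n}$ have columns $A^{(j)}$ and rows $A_{(i)}$. Let $1\le k\le n$ and $\epsilon\in(0,1]$, and put $[n]=\{1,\dots,n\}$ and $\Delta=\|A-A_k\|_F^2$. For a set $S$ of columns, $P_S$ is the orthogonal projector onto their span. The *residual energies* are
$$e_j(S)=\|(I-P_S)A^{(j)}\|_2^2 ,$$
and $e(S)$ is the vector of these numbers. For a nonnegative vector $f$, the *trimmed sum* $F_N(f)$ is the sum of its entries with the $N$ largest omitted.

An algorithm *solves column selection* if, for every $A$ with $n$ columns and any number of rows, it returns with probability at least $2/3$ a set $S$ such that
$$\|A-P_SA\|_F^2\le(1+\epsilon)\Delta. \tag{1}$$
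All budgets are worst-case. We use two access models.

* **Energy model.** The set $S$ starts empty. In each round the algorithm sees $e(S)$ and adds a batch of columns to $S$. The output is the final $S$.
* **Gram model.** In each round the algorithm requests a batch of entries of $G=A^TA$. After the last round it outputs a set of at most $c$ column indices.

Energies can be computed in the second model, since $e_j(S)=G_{jj}-G_{jS}G_{SS}^+G_{Sj}$.

Most of our algorithms have a stronger property than (1). For every fixed $V$ with $n$ rows and at most $k$ orthonormal columns,
$$\Pr\left[\|(I-P_S)AV\|_F^2\le\epsilon\Delta/2\right]\ge0.9. \tag{2}$$
This implies (1). Indeed, if $V_k$ contains the top $k$ right singular vectors, then
$$\|A-P_SA\|_F^2\le\|A-P_SA_k\|_F^2=\Delta+\|(I-P_S)AV_k\|_F^2. \tag{3}$$

## III. RELATED WORK

### A. THE ADAPTIVE SAMPLING ALGORITHM

The following is the argument of [2], [5], in a form that allows overestimates of the energies. Its use for a general subspace follows [11], [4].

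*Lemma 1 (One Round of Energy Sampling):* Suppose $f_j\ge e_j(S)$ for all $j$, and let $F=\sum_jf_j$. Form $S'$ by adding to $S$ a total of $b$ independent draws with probabilities $p_j=f_j/F$, or no draws if $F=0$. For every $V$ as in (2),
$$\mathbb E\|(I-P_{S'})AV\|_F^2\le kF/b .$$

*Proof:* Assume $F>0$ and put $B=(I-P_S)A$. Let $Y$ be the average of $B^{(j)}V_{(j)}/p_j$ over the draws. Then $\mathbb EY=BV$ and $(I-P_{S'})AV=(I-P_{S'})(BV-Y)$. Moreover,
$$\mathbb E\|Y-BV\|_F^2\le \frac1b\sum_{j:\,p_j>0} \frac{e_j(S)\|V_{(j)}\|_2^2}{p_j}\le \frac{kF}b.\qquad∎$$

Deshpande and Vempala [6] obtained (1) with $O(k/\epsilon+k^2\log k)$ columns in $O(k\log k)$ rounds. With one draw per round, adaptive sampling is randomly pivoted Cholesky applied to $G$ [7]. Epperly [8] recently proved a nearly optimal column count for that method. Block versions are studied in [9].

### B. VOLUME SAMPLING

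Given a list of vectors of rank $\rho$, a *volume sample* in this paper is a set of $\min\{2k-1,\rho\}$ positions in the list, drawn with probability proportional to the determinant of their Gram matrix. The empty determinant is 1.

*Lemma 2 (Guruswami and Sinop [12]):* A volume sample $D$ of the columns of a matrix $B$ satisfies $\mathbb E\|B-P_DB\|_F^2\le2\|B-B_k\|_F^2$.

Their factor for $r\ge k$ columns is $(r+1)/(r+1-k)$, and we take $r=2k-1$. If $\rho<2k-1$, the error is zero. Conversely, (1) requires $\Omega(k/\epsilon)$ columns in the worst case once $n$ exceeds a constant multiple of $k/\epsilon$ [6], [13].

### C. UNIFORM SAMPLING

The closest predecessors of our Algorithm 2 are [14], [15]. They repeatedly sample uniformly and discard a constant fraction of well-fitted columns. For general entrywise losses they obtain $O(k\log n)$ columns, with approximation factors that grow with $k$.

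Cohen et al. [16] use a leave-one-out argument to estimate leverage scores from a uniform sample. Musco and Musco [10] develop this into a recursive Nyström method with $O(\log n)$ levels. Entry complexity for the different objective of approximating $G$ in Frobenius norm is studied in [20], [21].

Our Lemma 12 is an analogue, for approximate spans, of the sampling lemma of Clarkson [17] and Gärtner and Welzl [18]. Its tail bound uses forward and backward analysis as in [18]. The schedule of Algorithm 3 follows constant-round randomized selection [19].

## IV. MAIN RESULT

Section IV-A treats the energy model, Section IV-B the Gram model, and Section IV-C the CUR problem. The algorithms share a final step.

**Algorithm 1** Finish$(S,f,N)$

1. Add to $S$ the $N$ columns with the largest $f_j$.
2. Add $\lceil1000k/\epsilon\rceil$ independent draws from the other columns, with probabilities proportional to $f_j$. Skip this step if $F_N(f)=0$.
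3. **return** $S$.

Ties are always broken by column index.

### A. COLUMN SELECTION VIA TRIMMED ENERGY SAMPLING

**Algorithm 2** Trimmed Energy Sampling in $t$ Rounds

1. Replace $t$ by $\min\{t,\max\{1,\lfloor\log_2(n/k)\rfloor\}\}$.
2. Put $\gamma=(n/k)^{1/t}$, $N_s=\lceil n/\gamma^s\rceil$, $b=\lceil256k\gamma\rceil$ and $S_0=\emptyset$.
3. For $s=1,\dots,t-1$, let $J_s$ be the $N_{s-1}$ columns with the largest $e_j(S_{s-1})$. Form $S_s$ by adding $2b$ independent uniform draws from $J_s$ to $S_{s-1}$.
4. **return** Finish$(S_{t-1},e(S_{t-1}),N_{t-1})$.

*Theorem 3 (Relative Error Without a Condition Number):* For every $A$ and $1\le t\le k$, Algorithm 2 uses at most $t$ rounds of the energy model, satisfies (2), and selects
$$O\left(tk(n/k)^{1/t}+k/\epsilon\right)$$
columns.

No other use of the energies improves the exponent $1/t$.

*Theorem 4 (Lower Bound on Columns):* Suppose an algorithm solves column selection with $c$ columns in $t$ rounds of the energy model. For every integer $u\ge1$ with $t+u\le k$,
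$$c\ge\frac{ku}{7(t+u)}\left(\frac nk\right)^{1/(t+u-1)}.$$
This holds even if the algorithm also sees the inner products of every selected column with all columns of $A$.

The restriction $t<k$ in Theorem 4 is sharp.

*Theorem 5 (The Threshold at $k$ Rounds):* Ordinary adaptive energy sampling, with $k$ rounds of $\lceil1000k/\epsilon\rceil$ draws each, satisfies (1) with probability at least $0.9$.

*Corollary 6 (Columns Versus Rounds):* There is an absolute constant $C_0$ for which the following hold in the energy model.

(a) If $t<k$ and $n\ge C_0k/\epsilon$, the least number of columns that solves column selection in $t$ rounds is
$$\Theta\left(k^{1-1/t}n^{1/t}+k/\epsilon\right),$$
with constants depending only on $t$.

(b) A column budget depending only on $k$ and $\epsilon$ suffices if and only if $t\ge k$.

(c) If $C_0\left(k/\epsilon+k\ln^2(n/k)\right)\le c\le n$, the least number of rounds that solves column selection with $c$ columns is
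$$\Theta\left(\min\left\{k,\ \frac{\ln(n/k)}{\ln(c/k)}\right\}\right).$$

*Remark 7:* Sampling in proportion to energy in every round cannot give Theorem 3. Take $A=\operatorname{diag}(1,\eta,\dots,\eta^{k-1})$, fix any number of draws, and let $\eta\to0$. With probability tending to one, each round finds only one new column. Fewer than $k$ rounds then leave a positive error, although $\Delta=0$.

### B. THE COST OF THE SAMPLING PROBABILITIES

Algorithm 2 keeps every column it draws. In the Gram model, a large sample can be compressed before it is compared with the rest of the matrix.

**Algorithm 3** Column Selection in Three Rounds

1. *Round 1:* Draw a list $X$ of $b=\lceil20\sqrt{nk}\rceil$ independent uniform columns. Read $G_{XX}$ and the diagonal of $G$. Let $D$ be a volume sample of $X$.
2. *Round 2:* Read $G_{D,[n]}$. Let $J$ be the $\min\{n,b\}$ columns with the largest $e_j(D)$.
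3. *Round 3:* Read $G_{JJ}$. Let $D'$ be a volume sample of $J$.
4. Put $f_j=e_j(D')$ for $j\in J$, and $f_j=e_j(D)$ otherwise.
5. **return** Finish$(D\cup D',f,0)$.

*Theorem 8 (Three Rounds):* For every $A$, Algorithm 3 reads $O(nk)$ entries of $G$, selects $O(k/\epsilon)$ columns, and satisfies (2).

The next theorem gives the complete trade-off.

*Theorem 9 (Inner Products Versus Rounds):* Let $k\ge5$ and $C_0k/\epsilon\le c\le n/32$, where $C_0$ is a sufficiently large absolute constant. The least number of entries of $G$ needed to solve column selection with $c$ columns in $t$ rounds is
$$
\begin{cases}
\Theta(n^2k/c), & t=1,\\[2pt]
\Theta\left(nk+(n^2k^2/c)^{2/3}\right), & t=2,\\[2pt]
\Theta(nk), & t\ge3.
\end{cases}
$$
The implied constants are absolute.

Thus, for $k/\epsilon=o(\sqrt{nk})$, Algorithm 3 has the optimal order of columns and of inner products, and no two-round algorithm has both.

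*Remark 10 (Nyström Approximation):* Every positive semidefinite matrix $G$ is a Gram matrix, and (1) says that
$$\operatorname{tr}\left(G-G_{[n],S}G_{SS}^+G_{S,[n]}\right)\le(1+\epsilon)\sum_{i>k}\lambda_i(G).$$
So $O(k/\epsilon)$ Nyström landmarks can be found from $O(nk)$ kernel evaluations in three rounds. A fourth round reads the factor $G_{[n],S}$.

The volume samples need only be accurate to total variation distance $0.01$. For a list of length $b$, the algorithm of [22] achieves this in time $b\log b\cdot\operatorname{poly}(k)$. The selection then takes $O(nk^2)+\sqrt n\log n\cdot\operatorname{poly}(k)$ arithmetic operations, apart from the final draws.

### C. ADAPTIVE CUR VIA TRIMMED ENERGY SAMPLING

*Theorem 11 (CUR):* Choose $C$ by applying Algorithm 2 or 3 to $A$. Independently, choose $R$ by applying either algorithm to $A^T$. With $U=C^+AR^+$,
$$\|A-CUR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$$
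holds with probability at least $0.8$. On the same event, some $U$ of rank at most $k$ also satisfies this bound.

*Proof:* Let $Q$ be an orthonormal basis of the range of $CC^+A_k$. It has at most $k$ columns. By (2) and (3), $\|A-QQ^TA\|_F^2\le(1+\epsilon/2)\Delta$ with probability at least $0.9$.

Since $R$ is independent of $Q$, property (2) for $A^T$ gives $\|Q^TA(I-R^+R)\|_F^2\le\epsilon\Delta/2$ with probability at least $0.9$. These two squared errors add up to $\|A-QQ^TAR^+R\|_F^2$.

The matrix $QQ^TAR^+R$ has the form $CUR$ with $\operatorname{rank}(U)\le k$. Finally, $C^+AR^+$ minimizes the error over all $U$. ∎

With Algorithm 3, both $C$ and $R$ have $O(k/\epsilon)$ vectors. The extra factor $1/\epsilon$ in the row counts of [1], [11] is absent.

## V. COMPARISON

The comparison here is theoretical. Table 1 lists guarantees for (1) at constant success probability, with $\eta=\Delta/\|A\|_F^2$.

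**TABLE 1.** Column selection with relative error.

| Method | Columns $c$ | Rounds | Information used |
|---|---|---|---|
| Xu et al. [1] | $O(\tau^2/\epsilon^2)$ | 1 | energies of $A_k$ |
| Adaptive sampling [5] | $O(tk(\epsilon\eta)^{-1/t}+k/\epsilon)$ | $t$ | residual energies |
| Deshpande–Vempala [6] | $O(k/\epsilon+k^2\log k)$ | $O(k\log k)$ | residual energies |
| Random pivoting [7], [8] | nearly $O(k/\epsilon)$ | $c$ | residual energies |
| Recursive Nyström [10] | $O((k/\epsilon)\log(k/\epsilon))$ | $O(\log n)$ | $O(nc)$ entries of $G$ |
| **Algorithm 2** | $O(tk(n/k)^{1/t}+k/\epsilon)$ | $t$ | residual energies |
| **Algorithm 3** | $O(k/\epsilon)$ | 3 | $O(nk)$ entries of $G$ |

As in [1], the costs concern the selection of $C$ and $R$, not the computation of $U$. The lower bounds apply to the models of Section II. They do not apply when arbitrary linear sketches of $A$ are available, as in [23], [4].

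## VI. CONCLUSION

Residual energies give relative-error CUR decompositions in few rounds, with no condition number. Below $k$ rounds the price is a factor $(n/k)^{1/t}$, and its exponent is optimal. If sampled columns can be compared with one another first, three rounds achieve the optimal order of both columns and inner products. When $t$ grows, a factor of at most $O(t^2)$ remains between our upper and lower column bounds in the energy model.

## APPENDIX
## PROOF

The upper bounds rest on one lemma. It says that fewer than $2k$ columns, taken from a uniform sample of size $i$, approximate all but an $O(k/i)$ fraction of the population.

*Lemma 12 (A Sampling Lemma):* Let $J$ index $N$ vectors. Let $\nu_j$ be their squared distances to a fixed subspace of dimension at most $k$, and put $\nu(J)=\sum_{j\in J}\nu_j$. Let $x_1,x_2,\dots$ be independent and uniform in $J$, and let $D_i$ be a volume sample of $(x_1,\dots,x_i)$.

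There are sets $O_i\subseteq J$, determined by $x_1,\dots,x_i$, such that with $L_i=\sum_{j\in J\setminus O_i}e_j(D_i)$,
$$\mathbb E|O_i|\le\frac{4kN}{i+1},\qquad \mathbb EL_i\le4\nu(J)\qquad(i\ge0). \tag{4}$$
Moreover, for every integer $b\ge1$,
$$\Pr\left[\sum_{i=b}^{2b-1}|O_i|\ge32kN\right]\le \exp(-6k). \tag{5}$$

*Proof:* Let $\pi_i(j)$ be the probability that a volume sample of $(x_1,\dots,x_i,j)$ contains the last position. Define
$$O_i=\{j:\pi_i(j)>1/2\},\qquad I_i=\mathbf 1\{x_{i+1}\in O_i\}.$$

In any list the inclusion probabilities sum to less than $2k$. Fewer than $4k$ positions can therefore have inclusion probability above $1/2$. Condition on the multiset $\{x_1,\dots,x_{i+1}\}$ and on all later draws. The last position is then a uniform member of that multiset, so the conditional probability of $I_i=1$ is at most $4k/(i+1)$. Since $\mathbb EI_i=\mathbb E|O_i|/N$, the first part of (4) follows.

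If $\pi_i(j)<1$, volume samples of the lists with and without the last position have the same size. Conditioned on omitting that position, a sample of the longer list is therefore distributed as $D_i$. When the position is included, the residual of $j$ is zero. Hence
$$\mathbb E[e_j(D_{i+1})\mid x_1,\dots,x_i,\ x_{i+1}=j]=(1-\pi_i(j))\,\mathbb E[e_j(D_i)\mid x_1,\dots,x_i].$$
For $j\notin O_i$, the factor $1-\pi_i(j)$ is at least $1/2$. Exchangeability and Lemma 2 now give
$$\mathbb EL_i\le2N\,\mathbb Ee_{x_{i+1}}(D_{i+1})
=\frac{2N}{i+1}\mathbb E\sum_{h=1}^{i+1}e_{x_h}(D_{i+1})
\le\frac{4N}{i+1}\mathbb E\sum_{h=1}^{i+1}\nu_{x_h}=4\nu(J).$$

For (5), put $I=\sum_{i=b}^{2b-1}I_i$ and $M=\sum_{i=b}^{2b-1}|O_i|/N$. The conditioning used for the first part of (4) determines every $I_{i'}$ with $i'>i$. Exposing the draws backward thus gives
$$\mathbb E2^I\le(1+4k/b)^b\le \exp(4k).$$
In the forward direction,
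$$\mathbb E[2^{-I_i}\mid x_1,\dots,x_i]=1-\frac{|O_i|}{2N}\le\exp\left(-\frac{|O_i|}{2N}\right),$$
so $\mathbb E[2^{-I}\exp(M/2)]\le1$. The Cauchy–Schwarz inequality yields $\mathbb E\exp(M/4)\le\exp(2k)$, and Markov's inequality gives (5). ∎

From now on $\nu_j=\|(A-A_k)^{(j)}\|_2^2$, so that $\nu([n])=\Delta$.

*Lemma 13 (The Final Step):* Suppose an algorithm ends with Finish$(S,f,N)$. Let $\mathcal G$ be an event determined before this call, on which $f_j\ge e_j(S)$ for all $j$. If
$$\Pr(\mathcal G)\ge0.95\qquad\text{and}\qquad\mathbb E[F_N(f)\mathbf 1_{\mathcal G}]\le24\Delta,$$
then (2) holds.

*Proof:* The $N$ columns added first have zero residual, so their $f_j$ may be replaced by zero. Let $S'$ be the output. Lemma 1 gives
$$\mathbb E\left[\|(I-P_{S'})AV\|_F^2\mathbf 1_{\mathcal G}\right]\le0.024\,\epsilon\Delta.$$
If $\Delta=0$, the error vanishes almost surely on $\mathcal G$. Otherwise Markov's inequality bounds the total failure probability by $0.05+0.048$. ∎

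### The Proof of Theorem 3

We have $N_{t-1}=\lceil k\gamma\rceil$. If step 1 lowers $t$, then $\gamma<4$. The column count follows. If $t=1$, all columns are selected, so assume $t\ge2$. Then $\gamma\ge2$.

Condition on the rounds before round $s$. Let $H_s$ be the $\lfloor N_s/2\rfloor$ columns of $J_s$ with the largest $\nu_j$. For the analysis only, replace these columns by zero vectors, and apply Lemma 12 to $J_s$ and the $2b$ draws. A volume sample contains no zero vector, so each $D_i$ consists of unmodified columns in $S_s$.

By (5), except with probability $\exp(-6k)$, at least half of the indices $i\in[b,2b)$ satisfy
$$|O_i|\le64kN_{s-1}/b\le N_s/2 .$$
Here we used $N_{s-1}\le2\gamma N_s$. One of these indices also satisfies $L_i\le Y_s$, where $Y_s=(2/b)\sum_{h=b}^{2b-1}L_h$.

For this index, $H_s\cup O_i$ has at most $N_s$ elements. The other columns of $J_s$ have total residual energy at most $Y_s$. The columns outside $J_s$ have total residual energy at most $F_{N_{s-1}}(e(S_{s-1}))$. Therefore
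$$F_{N_s}(e(S_s))\le F_{N_{s-1}}(e(S_{s-1}))+Y_s. \tag{6}$$

Let $\nu_{[1]}\ge\dots\ge\nu_{[n]}$ be the values $\nu_j$ in decreasing order. The $h$th largest value in $J_s$ is at most $\nu_{[h]}$. By (4),
$$\mathbb EY_s\le8\sum_{N_s/2<h\le N_{s-1}}\nu_{[h]} .$$
An index $h$ occurs in this sum only if $n/(2h)<\gamma^s\le2\gamma n/h$. Since $4\gamma\le\gamma^3$, this happens for at most three values of $s$. Thus $\mathbb E\sum_sY_s\le24\Delta$.

Let $\mathcal G$ be the event that (6) holds in every round. Then $\Pr(\mathcal G)\ge1-k\exp(-6k)>0.95$. Since $F_{N_0}=0$, summing (6) verifies the hypothesis of Lemma 13. ∎

### The Proof of Theorem 4

For orthonormal vectors $g_1,g_2,\dots$, define the *vector of level $\ell$* by
$$a_\ell=\sum_{s<\ell}2^{-s/2}g_s+2^{-(\ell-1)/2}g_\ell . \tag{7}$$
Every $a_\ell$ has norm 1. For fixed $\ell$, the inner product $\langle a_\ell,a_{\ell'}\rangle$ is the same for all $\ell'>\ell$.

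Put $T=t+u$, $q=\lfloor k/T\rfloor$, $n'=\lfloor n/q\rfloor$ and $\gamma=(n')^{1/(T-1)}$. Then $q\ge k/(2T)$ and $n'\ge\max\{2,n/k\}$.

Form $q$ groups of $n'$ columns in mutually orthogonal $T$-dimensional spaces, and set any remaining columns to zero. Each column of a group has the form (7), with an independent level in $\{1,\dots,T\}$ satisfying $\Pr[\ell\ge s]=\gamma^{-(s-1)}$.

The rank is at most $k$, so (1) requires exact recovery. A group contains a column of level $T$ with probability at least $1-\exp(-1)$. In every such group a successful algorithm must select one, because only these columns have a component along that group's $g_T$.

For each group, let $h$ be the highest level selected so far, initially 0. Before each round, disclose the groups and the value $\min\{\ell_j,h+1\}$ for every column. These data determine all inner products with selected columns, and hence all energies.

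Changing a level within the range $\ell_j\ge h+1$ does not change the history. Given the history, the *overshoot* $(\ell_j-h-1)_+$ of any column therefore has expectation at most $\sum_{i\ge1}\gamma^{-i}=1/(\gamma-1)$.

In one round, $h$ increases by at most 1 plus the overshoots of the columns selected in that group. Reaching level $T$ in $t$ rounds requires total overshoot at least $u$. The algorithm succeeds with probability at least $2/3$ on each input, so
$$\frac c{\gamma-1}\ge\frac23\,(1-\exp(-1))\,qu\ge0.4\,qu .$$
Also $c\ge k\ge qu$, since the algorithm must handle matrices of rank exactly $k$. Together these give $qu\gamma\le3.5c$, which implies the theorem. ∎

### The Proof of Theorem 5

For a matrix $B$, write $\theta_\rho(B)=\|B-B_\rho\|_F^2$, with $B_0=0$.

*Lemma 14 (Lowering the Rank):* Let $\rho\ge1$ and $T=\|B\|_F^2>2\theta_\rho(B)$. Let $B'$ be the residual after projecting out $b$ independent energy samples of $B$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le16\theta_\rho(B)/b$ such that, except with probability $\exp(-b/8)$,
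$$\theta_{\rho-1}(B')\le\theta_\rho(B)+\xi .$$

*Proof:* If $\operatorname{rank}(B)<\rho$, take $\xi=0$. Otherwise let $V$ and $\Sigma$ contain the top $\rho$ right singular vectors and singular values, and put $E=B-B_\rho$. Then $EV=0$.

Let $p_j=\|B^{(j)}\|_2^2/T$. Starting from zero, build $X\in\mathbb R^{n\times\rho}$ by adding $V_{(j)}\Sigma/(bp_j)$ to row $j$ whenever $j$ is drawn. Each draw contributes a term of mean zero to $EX$, so
$$\mathbb E\|EX\|_F^2=\frac1b\sum_{j:\,p_j>0}\frac{\|E^{(j)}\|_2^2\|B_\rho^{(j)}\|_2^2}{p_j}\le\frac{T\theta_\rho(B)}b .$$
Put $\xi=16\|EX\|_F^2/T$.

The number $\operatorname{tr}(\Sigma V^TX)/T$ is the average of $\|B_\rho^{(j)}\|_2^2/\|B^{(j)}\|_2^2$ over the draws. These ratios lie in $[0,1]$ and have mean above $1/2$. By Hoeffding's inequality, their average is at least $1/4$ except with probability $\exp(-b/8)$.

On that event, Cauchy–Schwarz gives $\|V^TX\|_F^2\ge T/16$. Some column $x$ of $X$ therefore has $V^Tx\ne0$ and $\|Ex\|_2^2\le\xi\|V^Tx\|_2^2$.

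Let $y=VV^Tx/\|V^Tx\|_2^2$, and let $P$ project onto the sampled columns. Since $Bx$ lies in their span,
$$B'=(I-P)B_\rho(I-xy^T)+(I-P)E(I-xy^T).$$
The rows of the first term lie in the range of $V$, and that term annihilates $y$. Its rank is thus at most $\rho-1$. Since $Ey=0$, the second term has squared Frobenius norm at most
$$\|E\|_F^2+\|Ex\|_2^2\|y\|_2^2\le\theta_\rho(B)+\xi.\qquad∎$$

Now let $b=\lceil1000k/\epsilon\rceil$, and let $B^{[s]}$ be the residual after $s$ rounds. Put $\vartheta_s=\theta_{k-s}(B^{[s]})$. Let $\sigma$ be the first $s$ with $\|B^{[s]}\|_F^2\le2\vartheta_s$. Since $\vartheta_k=\|B^{[k]}\|_F^2$, we have $\sigma\le k$.

Apply Lemma 14 in each round until time $\sigma$ or until an exceptional event occurs. Let $Y$ be $\Delta$ plus the accumulated variables $\xi$. Before an exceptional event, $Y$ dominates $\vartheta_s$. Each round therefore multiplies $\mathbb EY$ by at most $1+16/b$, and at the end
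$$\mathbb E(Y-\Delta)\le(\exp(16k/b)-1)\Delta\le0.017\,\epsilon\Delta.$$
Exceptional events have total probability at most $k\exp(-b/8)$. Hence $\vartheta_\sigma\le(1+\epsilon)\Delta$ with probability at least $0.98$.

If $\sigma=k$, this is (1). If $\sigma<k$, the residual energy is at most $4\Delta$ and another round remains. By Lemma 1 and (3), that round gives (1) with conditional probability at least $0.99$. Later rounds cannot increase the error. ∎

### The Proof of Corollary 6

Part (a) combines Theorem 3, Theorem 4 with $u=1$, and the bound $\Omega(k/\epsilon)$ from Section III-B. Part (b) combines Theorems 4 and 5.

For (c), put $\Lambda=\ln(n/k)$ and $t=\lceil2\Lambda/\ln(c/k)\rceil$. Then $(n/k)^{1/t}\le\sqrt{c/k}$ and $t=O(\Lambda)=O(\sqrt{c/(C_0k)})$. If $t\le k$, Theorem 3 stays within $c$ columns when $C_0$ is large.

If $t>k$, apply Theorem 5 with $\epsilon=1$, followed by one round of Lemma 1. This takes $k+1$ rounds and $O(k^2+k/\epsilon)=O(k\Lambda+k/\epsilon)$ columns.

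Conversely, suppose an algorithm uses $t\le k/2$ rounds. Theorem 4 with $u=t$ gives $14c/k\ge(n/k)^{1/(2t)}$, so $t=\Omega(\Lambda/\ln(c/k))$. ∎

### The Proof of Theorem 8

Algorithm 3 reads at most $n+2b^2+2kn=O(nk)$ entries. It selects at most $4k+\lceil1000k/\epsilon\rceil$ columns.

Apply Lemma 12 to all $n$ columns. Since $\mathbb E|O_b|\le4kn/b\le b/100$, the event $\mathcal G=\{|O_b|\le b\}$ has probability at least $0.99$. On this event, the choice of $J$ gives $\sum_{j\notin J}e_j(D)\le L_b$. Lemma 2 gives $\mathbb E\sum_{j\in J}e_j(D')\le2\Delta$. Thus $\mathbb E[F_0(f)\mathbf 1_{\mathcal G}]\le6\Delta$, and Lemma 13 applies.

The approximate volume samples of Remark 10 can be coupled with exact ones. This lowers $\Pr(\mathcal G)$ by at most $0.02$. ∎

### The Proof of Theorem 9: Upper Bounds

Theorem 8 covers $t\ge3$. Put $N=\lfloor c/2\rfloor$ and $z=\lceil1600kn/c\rceil$, so that $4kn/z\le N/100$. Both algorithms below select at most $6k+N+\lceil1000k/\epsilon\rceil\le c$ columns.

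*One round.* Draw a list $Z$ of $z$ uniform columns. Read $G_{Z,[n]}$ and the diagonal, which is $O(n^2k/c)$ entries. Let $D$ be a volume sample of $Z$, and return Finish$(D,e(D),N)$. By (4), with probability at least $0.99$ we have $|O_z|\le N$ and hence $F_N(e(D))\le L_z$. Lemma 13 applies.

*Two rounds.* Put
$$w=nk+(n^2k^2/c)^{2/3},\qquad N_0=\lceil kn^2/w\rceil,\qquad N_1=\min\{n,\lceil\sqrt w\rceil\}.$$
We have $nk\le w\le2n^2$ and $k^2n^2/(c\sqrt w)\le w$. Draw independent uniform lists $X_0$, $X_1$ and $Z$, of lengths $\lceil400kn/N_0\rceil$, $\lceil400kn/N_1\rceil$ and $z$.

In round 1, read the diagonal, $G_{X_0,[n]}$ and $G_{X_1,X_1\cup Z}$. The cost is
$$O\left(w+k^2n^2/w+k^2n^2/(c\sqrt w)\right)=O(w).$$
For $i=0,1$, let $D^i$ be a volume sample of $X_i$, and let $J_i$ be the $N_i$ columns with the largest $e_j(D^i)$.

The algorithm now knows $J_0$. It does not yet know $J_1$, but it knows $e_j(D^1)$ for $j\in Z$. Sort $Z$ by decreasing $e_j(D^1)$. Let $Z'$ be its first $\lfloor100zN_1/n\rfloor$ entries, or all of $Z$ if there are fewer.

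The entries of $Z$ that lie in $J_1$ form an initial segment $Z''$ of this order. Its expected length is $zN_1/n$. Thus $Z''$ is contained in $Z'$ with probability at least $0.99$.

In round 2, read $G_{D^1,[n]}$ and $G_{Z',Z'\cup J_0}$. Since $|Z'|=O(k\sqrt w/c)$, the cost is
$$O\left(nk+k^2w/c^2+k^2n^2/(c\sqrt w)\right)=O(w).$$
Now $J_1$ and $Z''$ are known. Stop if $Z''$ is not contained in $Z'$. Otherwise draw a volume sample $D^2$ of $Z''$ and put
$$f_j=\begin{cases}e_j(D^0),&j\notin J_0,\\ e_j(D^1),&j\in J_0\setminus J_1,\\ e_j(D^2),&j\in J_0\cap J_1.\end{cases}$$
The entries read determine all these values. Return Finish$(D^0\cup D^1\cup D^2,f,N)$.

For $i=0,1$, apply (4) to $X_i$. Except with probability $0.01$, the sum $\sum_{j\notin J_i}e_j(D^i)$ is bounded by a variable of mean at most $4\Delta$.

For the analysis, define $D^2$ even when the algorithm stops. Given $J_1$ and $|Z''|$, the list $Z''$ is, up to order, an independent uniform sample from $J_1$. Its length is binomial with parameters $z$ and $N_1/n$, so $\mathbb E[1/(|Z''|+1)]\le n/(zN_1)$.

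By (4), the exceptional set for $Z''$ has expected size at most $4kn/z\le N/100$. The remaining columns of $J_1$ have expected total energy at most $4\Delta$ with respect to $D^2$.

There are four failure events, each of probability at most $0.01$. Outside them, $F_N(f)$ is bounded by a variable of mean at most $12\Delta$. Lemma 13 applies. ∎

### The Proof of Theorem 9: Lower Bounds

Let the algorithm read at most $w$ entries. Put $q=\lfloor k/5\rfloor$, and choose numbers $1=p_1\ge p_2\ge\dots\ge p_5=q/(2n)$ as specified below.

Independently for each column $j$, draw a level $\ell_j\in\{1,\dots,5\}$ with $\Pr[\ell_j\ge s]=p_s$, and four independent uniform labels $z_{j1},\dots,z_{j4}\in[q]$. Column $j$ is the vector (7) of level $\ell_j$, built from
$$g_{1,z_{j1}},\ \dots,\ g_{4,z_{j4}},\ g_{5,j},$$
where all the vectors $g_{s,i}$ are orthonormal. All diagonal entries of $G$ equal 1.

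Call a column *special* if its level is 5. Let $\phi$ be the expected number of special columns in the output, divided by $np_5$.

If at most $q$ columns are special, the rank is at most $k$. A successful output then contains every special column, since each has a private direction. Given that one particular column is special, Markov's inequality shows that fewer than $q$ others are special with probability at least $1/2$. Hence
$$\phi\ge1/3. \tag{8}$$
We bound $\phi$ from above for each fixed random seed of the algorithm.

Two distinct columns *match at level* $s\le4$ if both have level at least $s$ and their $s$th labels agree. Only matches contribute to their inner product. This gives the following rule.

> *Lowering rule.* Suppose $\ell_j>s$ and no query involving $j$ so far has a match at level $s$ or above. Then lowering $\ell_j$ to $s$ changes none of the answers so far.

*Any number of rounds.* Take $p_2=p_3=p_4=1$. Disclose the first three labels of every column, and answer the queries one at a time. *Open* a column, disclosing its fourth label and its level, as soon as it is in a queried match at level 4 or has taken part in at least $q/2$ queries.

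Given the history and all other labels, the fourth label of an unopened column is uniform on more than $q/2$ values. A query involving it therefore has a match at level 4 with probability at most $2/q$. Matches open at most $4w/q$ columns in expectation, and the query-count rule opens at most $4w/q$ more. At the end, also open the output columns.

The level of a column has no influence on the history before that column is opened. Each opened column is therefore special with conditional probability $p_5$, and
$$\phi\le(8w/q+c)/n.$$
By (8) and $c\le n/32$, we get $w=\Omega(nk)$.

*A bound for both remaining cases.* From now on let $p_4=32c/n$. Consider a special output column that has no queried match at level 4. Lowering it to level 4 leaves the whole run unchanged. The expected number of such columns is thus at most $cp_5/(p_4-p_5)$. Their contribution to $\phi$ is at most
$$2c/(np_4)=1/16. \tag{9}$$

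*One round.* Take $p_2=p_3=p_4$. The queries are fixed in advance. The expected number of special columns with a queried match at level 4 is at most $2wp_5p_4/q$. Hence $\phi\le2wp_4/(nq)+1/16$, and (8) gives $w=\Omega(n^2k/c)$.

*Two rounds.* Put $w_0=2^{-10}(n^2q^2/c)^{2/3}$. If $w_0<nq$, the claimed bound follows from $w=\Omega(nk)$. Otherwise suppose that $w\le w_0$, and take
$$p_2=\frac{nq}{64w_0},\qquad p_3=\frac{q^2}{64w_0p_4}.$$
Then $p_2\le1/64$ and $p_3/p_2=q/(32c)\le1/2$. Since $w_0\le w_0^3/(nq)^2$, we also have
$$p_4/p_3=2^{16}w_0c^2/(nq)^2\le2^{-14}.$$

A special column $j$ with a queried match at level 4 belongs to one of three classes.

1. *Column $j$ has a first-round query with a match at level 2 or above.* The expected number of such special columns is at most $2wp_5\cdot2p_2/q$. They contribute at most $4wp_2/(nq)\le1/16$ to $\phi$.

2. *Column $j$ is not in class 1, but matches at level 4 some column $i$ that has a first-round query $(i,h)$ with a match at level 3 or above.* Here $h\ne j$, since $j$ is not in class 1. There are at most $2wn$ triples $(i,h,j)$. By independence, each has probability at most $p_4(2p_3/q)(p_5/q)$. The contribution is at most $4wp_3p_4/q^2\le1/16$.

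3. *Column $j$ is in neither class, and has a second-round query $(j,i)$ with a match at level 4.* By the lowering rule, setting $\ell_j=2$ and $\ell_i=3$ leaves the first-round answers unchanged. The pair is therefore still queried in round 2.

To count class 3, fix an ordered pair $(j,i)$. Let $\mathcal Q_{ji}$ be the event that this pair would be queried in round 2 if its levels were set to 2 and 3. This event is independent of the actual levels and fourth labels of the two columns. So the pair witnesses class 3 with probability at most $\Pr(\mathcal Q_{ji})\,p_5p_4/q$.

On the other hand, the pair is actually queried with probability at least
$$\Pr(\mathcal Q_{ji})(p_2-p_3)(p_3-p_4)\ge\Pr(\mathcal Q_{ji})\,p_2p_3/4 .$$
Summing over ordered pairs gives $\sum\Pr(\mathcal Q_{ji})\le8w/(p_2p_3)$. Class 3 therefore contributes at most
$$\frac{8w_0p_4}{nq\,p_2p_3}=\frac{2^{25}w_0^3c^2}{n^4q^4}=\frac1{32}.$$

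Together with (9), the three classes give $\phi\le7/32$, contradicting (8). Thus $w>w_0$. Combining this with $w=\Omega(nk)$ completes the proof. ∎
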